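# Decoding Reed–Muller Codes up to the Low-Degree Threshold via Rectangular Unfolding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much random noise a Reed–Muller code of fixed order $r$ and length $N$ can tolerate under polynomial-time decoding. When each bit is flipped with probability $(1-\eta)/2$, the best guarantee known to us, due to Dumer (2004), requires $\eta\gtrsim N^{-1/2^r}$ up to logarithmic factors. We first lower this requirement to $\eta\gtrsim N^{-(r+1)/(2^{r+2}-4)}$, which is better for every $r\ge3$. The decoder arranges products of received symbols in a very long matrix and computes the leading eigenvector of a corrected Gram matrix. We then prove that the new exponent is exactly the threshold for low-degree estimation, for every $r\ge 2$. Above it polynomials of constant degree succeed, and below it all polynomials of degree $o(\log N)$ fail.

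## 1 Introduction

The Reed–Muller code of order $r$ consists of the truth tables of polynomials of degree at most $r$ on $\mathbb F_2^m$. It is among the oldest error-correcting codes and a standard tool in complexity theory; see [1] for a survey. Its length is $N=2^m$. Throughout, $r\ge 2$ is fixed and $m$ grows.

Suppose that each bit of a codeword is flipped independently with probability $(1-\eta)/2$. Up to logarithmic factors, maximum likelihood decoding succeeds for $\eta\gtrsim N^{-1/2}$ [17], but it is not known to run in polynomial time. Reed's majority decoder [13] works for $\eta\gtrsim N^{-1/2^{r+1}}$ [9]. Sidel'nikov and Pershakov [17] reached $N^{-1/4}$ for $r=2$, and Dumer [4] reached $N^{-1/2^r}$ for every $r$.

To our knowledge, Dumer's exponent has not been improved since. The algebraic decoder of [15] handles much larger orders, but its guarantee does not cover polynomially small $\eta$. Iterative decoders that use many parity checks or projections [14, 20] do very well in simulations, but we know of no better exponent for them. The open problem is therefore to locate the limit of efficient decoding between $N^{-1/2^r}$ and $N^{-1/2}$.

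Our decoding guarantee parallels a result of Zheng and Tomioka [21] on tensor denoising; see also [7]. They show that the left singular vector of a noisy $n_1\times n_2$ rank-one matrix, with $n_2\gg n_1$, is recoverable at signal-to-noise ratio $(n_1n_2)^{1/4}$. This is far below the spectral norm $\sqrt{n_2}$ of the noise. The reason is that most of the noise enters the Gram matrix as a multiple of the identity. We show that a noisy codeword gives rise to such a matrix, with $N$ rows and about $N^r$ columns. The resulting threshold is $\eta^2=N^{-\gamma_r}$, where
$$\gamma_r=\frac{r+1}{2^{r+1}-2}.$$

Our contributions are as follows.

1. We give a polynomial-time decoder for $\eta^2\ge CN^{-\gamma_r}\log N$ (Theorem 1). This multiplies Dumer's exponent by more than $(r+1)/4$; see Table 1. The result holds for every binary-input memoryless symmetric channel, with capacity in place of $\eta^2$.
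2. We prove that a connected parity check with $w$ points has affine dimension at most $\gamma_r(w-2)$ (Theorem 2).
3. We deduce that $\gamma_r$ is the exact threshold exponent for low-degree estimation (Theorem 3). This settles the problem within that model. We do not claim a lower bound against all polynomial-time algorithms.

**Table 1.** Exponent $\alpha$ such that decoding succeeds for $\eta\ge N^{-\alpha+o(1)}$. Larger is better.

| Order | Majority [13, 9] | Recursive [4] | Proposed (Theorem 1) | Low-degree limit (Theorem 3) | Maximum likelihood [17] |
|---|---|---|---|---|---|
| $2$ | $1/8$ | $1/4$ | $1/4$ | $1/4$ | $1/2$ |
| $3$ | $1/16$ | $1/8$ | $\mathbf{1/7}$ | $1/7$ | $1/2$ |
| $4$ | $1/32$ | $1/16$ | $\mathbf{1/12}$ | $1/12$ | $1/2$ |
| $r$ | $2^{-r-1}$ | $2^{-r}$ | $\gamma_r/2$ | $\gamma_r/2$ | $1/2$ |

### Notation

We write $Q=2^r$. A codeword is a vector $\psi(x)=(-1)^{f(x)}$, $x\in\mathbb F_2^m$, with $\deg f\le r$. A set $S\subseteq\mathbb F_2^m$ is a *check* (of order $r$) if $\sum_{x\in S}f(x)=0$ for all such $f$. A *flat* is an affine subspace of dimension $r+1$. We use the following standard facts [1]: every flat is a check, every nonempty check has at least $2Q$ points, and Reed's decoder corrects any set of fewer than $N/(2Q)$ errors. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants may depend on $r$, and $m\ge r+1$.

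## 2 Decoding with a long matrix

### 2.1 A rank-one model for the received word

We describe the channel by
$$Y(x)=\psi(x)Z(x),\qquad \mathbb EZ=1,\quad \mathbb EZ^2\le 1/p,\quad |Z|\le 1/p, \tag{1}$$
where the $Z(x)$ are independent copies of $Z$, independent of $\psi$, and $0<p\le1$.

On the binary symmetric channel, dividing the received signs by $\eta$ gives (1) with $p=\eta^2$. On a general symmetric channel, replace each output by the posterior mean of a uniform input sign, and divide by the second moment $p$ of that posterior mean. This again gives (1), and $p$ is at least the capacity in bits.

Define a matrix $\Phi$ with one row for each point $x$ and one column for each $r$-dimensional linear subspace $V$:
$$\Phi(x,V)=\prod_{v\in V\setminus\{0\}}Y(x+v).$$
Two distinct cosets of $V$ form a flat. Hence the product of $\psi$ over a coset of $V$ is a sign $\chi(V)$ that does not depend on the coset, and
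$$\mathbb E\,\Phi(x,V)=\psi(x)\chi(V).$$
Thus $\mathbb E\Phi$ has rank one, and its left singular vector is the codeword.

The singular value is $\beta\asymp N^{(r+1)/2}$, and each entry has standard deviation at most $\sigma=p^{-(Q-1)/2}$. If the entries were independent Gaussians, the classical perturbation condition $\beta/\sigma\gtrsim N^{r/2}$ would give $p\gtrsim N^{-1/(Q-1)}$, which is worse than Dumer's bound. The condition $\beta/\sigma\gtrsim (N\cdot N^r)^{1/4}$ of [21] would instead give $p\gtrsim N^{-\gamma_r}$.

### 2.2 A perturbation bound for the Gram matrix

This calculation is only a prediction, because all entries of $\Phi$ are functions of just $N$ random variables. In particular, the entries $\Phi(x,V)$ and $\Phi(x',V)$ share all but at most one of their factors when $x+x'\in V$. Such pairs bias the Gram matrix off the diagonal as well as on it.

We discard these pairs, extending the diagonal deletion used in [6]. Set $M(x,x)=0$ and, for $x\ne x'$,
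$$M(x,x')=\frac1N\operatorname*{avg}_{V:\ x+x'\notin V}\Phi(x,V)\Phi(x',V). \tag{2}$$
With $u=\psi/\sqrt N$, we have
$$M+I/N=uu^\top+E,\qquad \mathbb EE=0. \tag{3}$$
The next lemma shows that the remaining dependence does not change the predicted exponent. Its proof is in Appendix A.1.

**Lemma 1.** *There is a constant $C_0=C_0(r)$ such that, for every positive integer $\ell$ with $C_0\ell\le pN^{\gamma_r}$,*
$$\mathbb E\operatorname{tr}E^{2\ell}\le 2N\left(\frac{C_0\ell}{pN^{\gamma_r}}\right)^{\ell}.$$

### 2.3 The decoder

The decoder has three steps.

1. Approximate the leading eigenvector $\hat u$ of $M+I/N$ by $O(\log N)$ power iterations from a Gaussian start.
2. Apply Reed's decoder to $\operatorname{sign}(\hat u)$, obtaining $\hat\psi$.
3. Return whichever of $\hat\psi$ and $-\hat\psi$ has the larger inner product with $Y$.

**Theorem 1.** *For every $r\ge2$ there is a constant $C$ with the following property. If $p\ge CN^{-\gamma_r}\log N$ in model (1), then for every codeword $\psi$ the decoder returns $\psi$ with probability $1-O(N^{-1/2})$. It uses $O(N^{r+1}\log N)$ arithmetic operations.*

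The proof is in Appendix A.2. For example, a cubic polynomial can be recovered at bias about $N^{-1/7}$, where recursive decoding needs $N^{-1/8}$. The price is a larger polynomial running time, since Dumer's decoder takes $O(N\log N)$ operations.

## 3 Optimality among low-degree decoders

### 3.1 The low-degree error

In this section $\psi$ is a uniformly random codeword, and $R\in\{\pm1\}^N$ is the output of the binary symmetric channel with bias $\eta$. We use the framework of Schramm and Wein [16]. An eigenvector is defined only up to sign, so the natural target is a product of two symbols.

**Definition 1.** For distinct points $x,x'$, let
$$\mathrm{MMSE}_D=\min_{\deg g\le D}\ \mathbb E\big(g(R)-\psi(x)\psi(x')\big)^2,$$
where $g$ ranges over real polynomials in the $N$ received signs.

The affine group preserves the model and acts transitively on ordered pairs of distinct points, so the choice of $x,x'$ is irrelevant. The trivial estimator $g=0$ has error $1$.

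### 3.2 Connected parity checks

A monomial in the other received signs correlates with the target only if its support, together with $x$ and $x'$, is a check. The number of small checks is governed by their affine dimension. As we show in Appendix A.4, only checks with a connectivity property need to be counted.

**Definition 2.** Let $\mathcal P(S)$ be the space of restrictions to $S$ of polynomials of degree at most $r$. A subset $S'\subseteq S$ is a *separator* if $1_{S'}\cdot\mathcal P(S)\subseteq\mathcal P(S)$. A nonempty set $S$ is *connected* if its only separators are $\emptyset$ and $S$.

Equivalently, $S$ is connected when the code restricted to $S$ is not a direct sum of two shorter codes.

**Theorem 2.** *Let $r\ge2$. Every connected check $S$ of order $r$ satisfies*
$$\dim\operatorname{aff}(S)\le\gamma_r\,(|S|-2).$$

A flat attains equality. For $r\ge 3$, connectivity cannot be dropped, since the union of two flats in general position violates the inequality.

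Kasami and Tokura [8] classified the checks with fewer than $4Q$ points, and Liu [10] studied a related dimension problem for divisible codes. Our proof, in Appendix A.3, multiplies by powers of a generic affine function and uses the fact that squares have zero derivative in characteristic two. It borrows the stabilizer algebra from the theory of products of codes (see [12]). Its differentiation step is a version of a classical argument about spaces of matrices of bounded rank [5].

### 3.3 Analysis

Lemma 1 and Theorem 2 involve the same constant $\gamma_r$. Together they determine the threshold. The proof is in Appendix A.4.

**Theorem 3.** *Fix $r\ge2$ and $\delta>0$, and let $N\to\infty$.*

*(i) If $\eta^2\ge N^{-\gamma_r+\delta}$, then $\mathrm{MMSE}_D\to0$ for a constant $D=D(r,\delta)$.*

*(ii) If $\eta^2\le N^{-\gamma_r-\delta}$ and $D=o(\log N)$, then $\mathrm{MMSE}_D\to1$.*

*(iii) More generally, let $j$ be an integer with $1\le j\le r/2$. If $\eta^2\le N^{-\gamma_{\lfloor r/j\rfloor}-\delta}$ and $D=o(\log^jN)$, then $\mathrm{MMSE}_D\to1$.*

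*Parts (ii) and (iii) also hold when the target is a single symbol $\psi(x)$.*

For $r=2$, the theorem shows that the exponent $1/4$ of [17] is optimal in this model. For $r\ge 3$, the optimal exponent is the new one from Theorem 1.

Part (iii) concerns much higher degrees. For instance, no polynomial of degree $o(\log^{\lfloor r/2\rfloor}N)$ is useful when $\eta\le N^{-1/4-\delta}$, although maximum likelihood succeeds down to about $N^{-1/2}$.

## 4 Conclusion

The perturbation threshold for long rectangular matrices is matched by a polynomial-time Reed–Muller decoder that improves on recursive decoding for every fixed order $r\ge3$. Its exponent is exactly the low-degree threshold.

The matching lower bound covers degree $o(\log N)$, and for higher degrees we prove only the weaker exponents in Theorem 3(iii). Low-degree bounds are evidence of computational hardness but do not imply it in general [11]. It remains open whether some other polynomial-time method can go further, and whether the new exponent can be reached in nearly linear time.

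## A Proofs

### A.1 Proof of Lemma 1

We use the trace method. The entries of $M$ are products over flats, as in the test of [2], with two points of each flat left out.

**Expanding the noise.** Let $o=0$ and $e=(0,\dots,0,1)$ in $\mathbb F_2^{r+1}$. Put $\Omega=\mathbb F_2^{r+1}\setminus\{o,e\}$ and $\omega=|\Omega|=2Q-2$, so that $\gamma_r=(r+1)/\omega$.

An *embedding* is an injective affine map $\phi:\mathbb F_2^{r+1}\to\mathbb F_2^m$. For $x\neq x'$, the number of embeddings with $\phi(o)=x$ and $\phi(e)=x'$ is
$$n_0=\prod_{i=1}^r(N-2^i)\ge(N/2)^r.$$
Such an embedding amounts to an ordered basis of an $r$-dimensional subspace $V$ with $x+x'\notin V$, and
$$\Phi(x,V)\Phi(x',V)=\prod_{z\in\Omega}Y(\phi(z))=\psi(x)\psi(x')\prod_{z\in\Omega}Z(\phi(z)).$$

Conjugating by $\operatorname{diag}(\psi)$ does not change the trace, so we may take $\psi\equiv1$. With $W=Z-1$,
$$E(x,x')=\frac1{Nn_0}\sum_{\phi:\ \phi(o)=x,\ \phi(e)=x'}\ \sum_{\emptyset\ne J\subseteq\Omega}\ \prod_{z\in J}W(\phi(z)).$$
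This also holds on the diagonal, where both sides vanish. Therefore
$$\mathbb E\operatorname{tr}E^{2\ell}=(Nn_0)^{-2\ell}\sum\ \mathbb E\prod_{i=1}^{2\ell}\prod_{z\in J_i}W(\phi_i(z)). \tag{4}$$
The sum runs over nonempty sets $J_i\subseteq\Omega$ and embeddings with $\phi_i(e)=\phi_{i+1}(o)$, with indices taken cyclically.

**Bounding one term.** Call a pair $(i,z)$ with $z\in J_i$ a *slot*, and call $\phi_i(z)$ its image. Slots in the same step $i$ have distinct images. A slot is *old* if a slot in an earlier step has the same image. Let $b_i$ be the number of old slots in step $i$, and let $b=\sum_ib_i$.

A term of (4) vanishes unless every image occurs at least twice. In that case at least half of all slots are old, so $b\ge\ell$.

By (1), $\mathbb EW^2\le1/p$ and $|W|\le2/p$. Hence $|\mathbb EW^\mu|\le(2/p)^{\mu-1}$ for $\mu\ge2$. An image occurring $\mu$ times accounts for $\mu-1$ old slots, so the term has absolute value at most $(2/p)^b$.

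**Counting terms.** The *pattern* of a term records the sets $J_i$, which slots are old, and for each old slot the first slot with the same image. At most $3^{2\ell\omega}(2\ell\omega)^b$ patterns have $b$ old slots.

Fix a pattern. Choose $\phi_1(o)$ in one of $N$ ways, and then choose the embeddings in order. The map $\phi_i$ is already prescribed at $o$ and at its $b_i$ old slots. If these $b_i+1$ points have affine dimension $d_i$, there are at most $N^{r+1-d_i}$ choices for $\phi_i$. We claim that
$$d_i\ge\gamma_rb_i. \tag{5}$$
If $d_i=r+1$, this follows from $b_i\le\omega$. If $d_i\le r$, convexity gives $b_i\le2^{d_i}-1\le d_i(Q-1)/r$, and so $\gamma_rb_i\le d_i(r+1)/(2r)\le d_i$.

By (5), each pattern has at most $N^{1+2\ell(r+1)-\gamma_rb}$ terms. Substituting in (4) gives
$$\mathbb E\operatorname{tr}E^{2\ell}\le N\,(2^r3^\omega)^{2\ell}\sum_{b\ge\ell}\left(\frac{4\ell\omega}{pN^{\gamma_r}}\right)^b.$$
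Take $C_0=4\omega\cdot4^r9^\omega$. The hypothesis makes the ratio of this geometric series at most $1/2$, and the lemma follows. ∎

### A.2 Proof of Theorem 1

Let $\varepsilon=1/(8Q)$, and choose $C$ so that $pN^{\gamma_r}\ge8C_0m/\varepsilon^2$. Lemma 1 with $\ell=m$ and Markov's inequality give
$$\mathbb P(\|E\|>\varepsilon)\le2N\cdot8^{-m}=2N^{-2}.$$

Assume $\|E\|\le\varepsilon$. By (3), the largest eigenvalue of $M+I/N$ is at least $1-\varepsilon$, and all the others lie in $[-\varepsilon,\varepsilon]$. With probability $1-O(N^{-1/2})$, the normalized starting vector has overlap at least $1/N$ in absolute value with the leading eigenvector. After $O(\log N)$ iterations we then have a unit vector $\hat u$ with $\hat u^\top(M+I/N)\hat u\ge1-2\varepsilon$. Hence
$$\langle\hat u,u\rangle^2\ge1-3\varepsilon.$$

Choose $s\in\{\pm1\}$ with $\langle\hat u,su\rangle>0$. Suppose that $\operatorname{sign}(\hat u)$ differs from $s\psi$ on a fraction $\rho$ of the coordinates. These coordinates contribute nothing positive to $\langle\hat u,su\rangle$. The Cauchy–Schwarz inequality on the remaining coordinates gives $\langle\hat u,u\rangle^2\le1-\rho$. Thus $\rho\le3\varepsilon<1/(2Q)$, and Reed's decoder returns the codeword $s\psi$.

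The sum $\langle\psi,Y\rangle=\sum_xZ(x)$ has mean $N$ and variance at most $N/p$. By Chebyshev's inequality it is positive except with probability $1/(pN)$. This is $O(N^{-1/2})$ because $\gamma_r\le1/2$. So the last step selects $\psi$.

It remains to bound the running time. The matrix $\Phi$ has $O(N^{r+1})$ entries. Up to a fixed scalar, $(Mv)(x)$ equals
$$\sum_V\Phi(x,V)\Big(\sum_{x'}\Phi(x',V)v(x')-\sum_{x'\in x+V}\Phi(x',V)v(x')\Big).$$
For each $V$, the total sum and all the coset sums can be computed with $O(N)$ operations. One iteration therefore costs $O(N^{r+1})$. Reed's decoder costs $O(Nm^r)$. ∎

### A.3 Proof of Theorem 2

Let $w=|S|$ and $k=\dim\operatorname{aff}(S)+1$. We work over the rational function field $\mathbb K=\mathbb F_2(\lambda_0,\dots,\lambda_m)$, in the algebra $\mathbb K^S$ with pointwise multiplication. Spans and dimensions are taken over $\mathbb K$.

Write $\Sigma(v)=\sum_{x\in S}v(x)$. A subspace $X$ is *self-orthogonal* if $\Sigma(vv')=0$ for all $v,v'\in X$. This bilinear form is nondegenerate, so a self-orthogonal subspace has dimension at most $w/2$.

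Let $a_0=1$, and let $a_1,\dots,a_m$ be the coordinate functions on $S$. Their span $L$ has dimension $k$. Define
$$\theta=\sum_{i=0}^m\lambda_ia_i,\qquad L_d=\sum_{e=0}^d\theta^eL,\qquad A_d=\{v\in\mathbb K^S: vL\subseteq L_d\}.$$
The vector $\theta$ has no zero entry. The spaces $L_d$ and $A_d$ increase with $d$. Directly from the definitions, $\theta\in A_1$ and $A_dA_e\subseteq A_{d+e}$.

**Step 1: consequences of being a check.** Let $P$ be the span of $\mathcal P(S)$. Since $S$ is a check, $\Sigma$ vanishes on $P$.

Because $a_i^2=a_i$, we have $\theta^{2^h}=\sum_i\lambda_i^{2^h}a_i\in L$. Thus $\theta^e$ is a product of as many elements of $L$ as there are ones in the binary expansion of $e$. An integer $e\le Q-2$ has at most $r-1$ ones, and an integer $e\le Q/2-2$ has at most $r-2$. Consequently
$$L_{Q-2}\subseteq P,\qquad L_{Q/4-1}\text{ is self-orthogonal}. \tag{6}$$

We also need the following implication:
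$$v\in A_d,\quad d\le Q/2-1,\quad d+e\le2Q-2\quad\Longrightarrow\quad\Sigma(\theta^ev)=0. \tag{7}$$
If $e\ge Q$, then $\theta^ev=\theta^{e-Q}(v\theta^Q)\in L_{d+e-Q}\subseteq L_{Q-2}$. If $e<Q$, write $\theta^e=\theta^{e'}a$ with $e'\le Q/2-1$ and $a\in\{1,\theta^{Q/2}\}\subseteq L$. Then $\theta^ev\in L_{d+e'}\subseteq L_{Q-2}$. In both cases (6) gives (7).

**Step 2: a consequence of connectivity.** We claim that
$$v\in A_d,\quad\theta^ev\in A_e,\quad d+e\le Q-1\quad\Longrightarrow\quad v\text{ is constant on }S. \tag{8}$$
For $i<e$ we have $v\theta^iL\subseteq L_{d+i}\subseteq L_{Q-2}$. For $e\le i\le Q-2$ we have $v\theta^iL\subseteq L_i$. So $v$ belongs to the algebra of vectors that multiply $L_{Q-2}$ into itself. By polynomial interpolation, this algebra also contains the indicator $1_{S'}$ of any level set $S'$ of $v$.

It follows that $1_{S'}\theta^{Q/2-1}a_i\in P$ for every $i$. Expand
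$$\theta^{Q/2-1}=\prod_{h=0}^{r-2}\theta^{2^h}=\sum_{i_0,\dots,i_{r-2}}\Big(\prod_{h=0}^{r-2}\lambda_{i_h}^{2^h}\Big)\,a_{i_0}\cdots a_{i_{r-2}}.$$
Distinct index tuples give distinct monomials in the $\lambda$'s, by uniqueness of binary expansions. The space $P$ is cut out by linear equations with coefficients in $\mathbb F_2$, so we may compare coefficients of these monomials. This gives
$$1_{S'}\,a_{i_0}\cdots a_{i_{r-2}}a_i\in\mathcal P(S)$$
for all indices. Since $a_0=1$, the products $a_{i_0}\cdots a_{i_{r-2}}a_i$ include every monomial of degree at most $r$. Hence $S'$ is a separator, and connectivity gives $S'=S$. This proves (8).

**Step 3: bounding $k$ by the dimensions of the $A_d$.** Let $\mathcal T=\{2,4,\dots,Q/4\}$ be the set of powers of two in this range. It has $r-2$ elements. For $t\in\mathcal T$, put
$$G_t=\sum_{e=0}^{t/2-1}\theta^{2e}L,\qquad I_t=\{v\in G_t:\theta v\in G_t\}.$$
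The generators $\theta^{2e}a_i$ of $G_t$ are the entrywise squares of the generators $\theta^ea_i$ of $L_{t/2-1}$. In characteristic two, squaring the entries of a matrix squares each minor. Hence $\dim G_t=\dim L_{t/2-1}$. Since $L_{t-1}=G_t+\theta G_t$ and $G_t\cap\theta G_t=\theta I_t$, we obtain
$$\dim L_{t-1}=2\dim L_{t/2-1}-\dim I_t. \tag{9}$$

Let $\partial_i=\partial/\partial\lambda_i$ act entrywise. It annihilates the generators of $G_t$, so it maps $G_t$ into itself. Moreover $\partial_i\theta=a_i$. For $v\in I_t$, the product rule gives
$$a_iv=\partial_i(\theta v)-\theta\,\partial_iv\in G_t+\theta G_t=L_{t-1}.$$
Thus $I_t\subseteq A_{t-1}$.

Divide (9) by $t$ and sum over $\mathcal T$. The sum telescopes, and $\dim L_{Q/4-1}\le w/2$ by (6). Therefore
$$k\le\frac{2w}Q+\sum_{t\in\mathcal T}\frac{\dim A_{t-1}}t. \tag{10}$$
For $r=2$ this reads $k\le w/2$, which is the assertion of the theorem. From now on $r\ge3$.

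**Step 4: bounding the dimensions of the $A_d$.** Let $\nu=\dim A_1-2$, and fix $t\in\mathcal T$. Define
$$X_t=A_{t-1},\qquad X_{2s}=X_s+\theta^sX_s+\theta^{s-1}A_1\quad(s=t,2t,4t,\dots,Q/2).$$
By induction, $X_s$ is spanned by vectors $\theta^ev$ with $v\in A_d$, $d\le t-1$ and $d+e\le s-1$. In particular, $X_s\subseteq A_{s-1}$. The product of two such generators of $X_Q$ satisfies the hypothesis of (7). Hence $X_Q$ is self-orthogonal.

Consider the surjection
$$X_s\times X_s\times A_1\to X_{2s},\qquad(v_0,v_1,y)\mapsto v_0+\theta^sv_1+\theta^{s-1}y,$$
and let $(v_0,v_1,y)$ lie in its kernel. Then $v_1\in A_{s-1}$ and $\theta^sv_1=v_0+\theta^{s-1}y\in A_s$. Since $2s-1\le Q-1$, (8) shows that $v_1$ is constant.

Now $y'=y+\theta v_1$ lies in $A_1$, and $\theta^{s-1}y'=v_0\in A_{s-1}$. By (8) again, $y'$ is constant. The two constants $v_1$ and $y'$ determine the triple, so the kernel has dimension at most two. Hence
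$$\dim X_{2s}+\nu\ge2(\dim X_s+\nu).$$
Iterating from $s=t$ and using $\dim X_Q\le w/2$, we get
$$\frac{\dim A_{t-1}+\nu}t\le\frac{w+2\nu}{2Q}. \tag{11}$$

**Step 5: conclusion.** Put $n=(w-2)/(2Q-2)$. For $t=2$, inequality (11) rearranges to $\nu\le n-1$. Using (11) for the other terms of (10) gives
$$k\le\frac{2w}Q+\frac{\nu+2}2+\sum_{t\in\mathcal T,\ t\ge4}\left(\frac{w+2\nu}{2Q}-\frac\nu t\right).$$
The right side increases with $\nu$, because $\sum_{t\in\mathcal T,\,t\ge4}1/t<1/2$. We may therefore substitute $\nu=n-1$. Since $w+2(n-1)=2Qn$ and $\sum_{t\in\mathcal T}1/t=1-4/Q$, this yields
$$k\le4n-\frac{4(n-1)}Q+\sum_{t\in\mathcal T}\Big(n-\frac{n-1}t\Big)=(r+1)n+1.$$
Thus $k-1\le\gamma_r(w-2)$. ∎

### A.4 Proof of Theorem 3

**Part (i).** Take $Y=R/\eta$, $p=\eta^2$ and $\tau=\lceil2/\delta\rceil$. Let $g$ be the $(x,x')$ entry of $N(M+I/N)^\tau$. It is a polynomial in $R$ of degree at most $(2Q-2)\tau$. Lemma 1 gives
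$$\mathbb E\|E^\tau\|_F^2=\mathbb E\operatorname{tr}E^{2\tau}=O(N^{1-\delta\tau})=o(1).$$
By Jensen's inequality, also $\mathbb E\|E\|^{2i}=o(1)$ for $1\le i\le\tau$.

Expand $(uu^\top+E)^\tau$. One term is $uu^\top$ and one is $E^\tau$. Every other term has rank at most one, so its Frobenius norm is at most $\|E\|^i$ for some $1\le i<\tau$. Hence
$$\mathbb E\big\|(M+I/N)^\tau-uu^\top\big\|_F^2=o(1).$$
By affine symmetry, all $N(N-1)$ off-diagonal entries contribute equally. Therefore $\mathbb E(g-\psi(x)\psi(x'))^2=o(1)$.

**Parts (ii) and (iii).** Part (ii) is the case $j=1$ of (iii). Let $r'=\lfloor r/j\rfloor\ge2$ and $\gamma=\gamma_{r'}\le1/2$. For a vector $v$ and a set $T$, write $v^T=\prod_{z\in T}v(z)$. The target is $\psi^B$ with $|B|\in\{1,2\}$. Note that $\mathbb E\psi^T$ is $1$ if $T$ is a check and $0$ otherwise.

*Step 1: discarding the outputs on $B$.* Conditionally on $\psi$ and the other outputs, each value of $R|_B$ has probability at least $((1-\eta)/2)^{|B|}$. So the error of any $g$ is at least $(1-\eta)^2$ times the average error of the polynomials obtained by fixing $R|_B$. Since $\eta\to0$, it suffices to treat polynomials that do not involve $R|_B$. Below, the sets $T$ and $U$ are disjoint from $B$.

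*Step 2: a cumulant bound.* This step follows [16], in the orthogonal-expansion form of [18]. Define numbers $\kappa_T$ recursively by
$$\sum_{U\subseteq T:\ T\setminus U\text{ is a check}}\kappa_U=\mathbf 1[T\cup B\text{ is a check}]. \tag{12}$$
The empty set is a check, so this system is triangular and has a unique solution. We have $\kappa_\emptyset=0$. For $|T|=\ell\ge1$, induction gives
$$|\kappa_T|\le1+\sum_{i=1}^{\ell-1}\binom\ell i(\ell-1)^i\le\ell^\ell. \tag{13}$$

Write $R(z)=\psi(z)(\eta+\sigma\zeta(z))$, where now $\sigma^2=1-\eta^2$. The $\zeta(z)$ are independent of each other and of $\psi$, with mean zero and variance one. The variables $\xi_U=\psi^U\zeta^U$ are therefore orthonormal, and
$$\mathbb E[R^T\xi_U]=\sigma^{|U|}\eta^{|T|-|U|}\,\mathbf 1[U\subseteq T\text{ and }T\setminus U\text{ is a check}].$$

Let $\Xi=\sum_{|U|\le D}\kappa_U(\eta/\sigma)^{|U|}\xi_U$. By (12), $\mathbb E[R^T\Xi]=\mathbb E[R^T\psi^B]$ whenever $|T|\le D$. Thus every $g$ of degree at most $D$ satisfies
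$$\mathbb E(g-\psi^B)^2=1+\mathbb E(g-\Xi)^2-\mathbb E\Xi^2\ge1-\sum_{1\le|T|\le D}\kappa_T^2(\eta/\sigma)^{2|T|}. \tag{14}$$

*Step 3: which sets contribute.* We record three consequences of Definition 2 for an arbitrary set $S$.

- Separators are closed under complement and intersection. The minimal nonempty ones therefore partition $S$, and we call them *components*.
- A separator of a separator of $S$ is itself a separator of $S$. Hence components are connected.
- If $S'$ is a separator, then a subset of $S$ is a check exactly when its parts inside and outside $S'$ are both checks.

Suppose $\kappa_T\ne0$, and let $S=T\cup B$. A disjoint union of checks is a check, so induction in (12) shows that $S$ is a check.

Moreover, every component of $S$ meets $B$. Otherwise there is a nonempty separator $S'\subseteq T$. For $U\subseteq T$, set $\kappa'_U=\kappa_U\mathbf 1[U\cap S'=\emptyset]$. For every $T'\subseteq T$, the third fact and (12) give
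$$\sum_{U\subseteq T':\ T'\setminus U\text{ is a check}}\kappa'_U=\mathbf 1[T'\cap S'\text{ is a check}]\cdot\mathbf 1[(T'\setminus S')\cup B\text{ is a check}].$$
The right side equals $\mathbf 1[T'\cup B\text{ is a check}]$. So $\kappa'$ solves (12) on the subsets of $T$. Uniqueness gives $\kappa_T=\kappa'_T=0$, a contradiction.

Thus $S$ is a disjoint union of at most $|B|$ connected checks.

*Step 4: counting these sets.* Let $\operatorname{ev}(z)$ be the vector of values at $z$ of all multilinear monomials of degree at most $j$. For a set $A$, let $h(A)$ be the rank of $\{\operatorname{ev}(z):z\in A\}$ over $\mathbb F_2$. We use the following consequence of Wei's theorem on generalized Hamming weights [19], which is also proved in [3]: for every integer $s\ge0$,
$$|A|\ge2^s\quad\Longrightarrow\quad h(A)\ge\sum_{i\le j}\binom si. \tag{15}$$

Let $S_1$ be a component of $S$. The map $\operatorname{ev}$ is injective, and the polynomials of degree at most $r'$ in the coordinates of $\operatorname{ev}(z)$ are exactly the polynomials of degree at most $jr'\le r$ in $z$. So $\operatorname{ev}(S_1)$ is a check of order $r'$.

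This check is also connected. Indeed, an indicator that preserves the polynomials of degree at most $jr'$ on $S_1$ also preserves those of degree at most $r$, as one sees by multiplying by further monomials.

The affine dimension of $\operatorname{ev}(S_1)$ is $h(S_1)-1$, so Theorem 2 gives $h(S_1)\le1+\gamma(|S_1|-2)$. Summing over components, with $\ell=|T|$, we obtain
$$h(S)\le|B|+\gamma\ell\le\ell.$$
The last inequality holds because $|S|\ge8$, and hence $\ell\ge6$.

The vectors $\operatorname{ev}(z)$, $z\in B$, are linearly independent. They can be completed to a basis of the span of $\operatorname{ev}(S)$ with at most $\gamma\ell$ further points. Padding the list with a point of $B$, we see that this span has at most $N^{\gamma\ell}$ possibilities.

Given the span, let $A$ be the set of all points whose evaluation vector lies in it. Then $T\subseteq A$ and $h(A)\le\ell$. Since $\binom sj\ge(s/j)^j$ for $s\ge j$, (15) implies $|A|\le2^{j\ell^{1/j}+1}$. Hence
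$$\#\{T:|T|=\ell,\ \kappa_T\ne0\}\le\Big(N^\gamma\,2^{j\ell^{1/j}+1}\Big)^\ell. \tag{16}$$

*Step 5: conclusion.* By (13) and (16), the sum in (14) is at most
$$\sum_{\ell=1}^D\left(\frac{\eta^2}{1-\eta^2}\,N^\gamma D^2\,2^{jD^{1/j}+1}\right)^\ell.$$
If $\eta^2\le N^{-\gamma-\delta}$ and $D=o(\log^jN)$, the quantity in parentheses is at most $N^{-\delta+o(1)}$. The sum therefore tends to zero. Together with Step 1, this shows that the minimum error tends to $1$. ∎
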